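# Exact Minimax Regret of Two-Part Codes Using Tilted and Thinned Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-part codes for a smooth $K$-dimensional family are studied, where the first part may name any density on the sample space. Miyamoto, Barron and Takeuchi constructed such a code for non-exponential families. Its regret exceeds the classical minimax expression by $\frac K2\log\frac{\pi e}{2}$. We determine the smallest possible excess. For continuous data it equals $\log[\Gamma(K/2+1)(2e/K)^{K/2}]=\frac12\log(\pi K)+O(1/K)$. For discrete data, and for any data when the parameter description length is multiplied by $\alpha>1$, it is given by a Euclidean covering constant, which is $O(\log K)$ and is strictly larger when $K\ge2$. The results need only one derivative of the density, and they include strings whose maximum likelihood estimate lies on the boundary. Improved risk bounds for MDL estimators follow.

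## I. Introduction

We consider universal coding and density estimation for a family $\mathcal M=\{p_\theta:\theta\in\Theta\subset\mathbb R^K\}$. A two-part code names a density $q$ and then encodes the string $x^n$ as an i.i.d. sample from $q$. The density giving the shortest description is the minimum description length (MDL) estimate. If the length of the first part is multiplied by $\alpha>1$, a regret bound for the code yields a risk bound for the estimate [2], [4].

Without the restriction to two parts, the minimax regret is attained by normalized maximum likelihood [15]. Under regularity conditions it is [12], [16]
$$\frac K2\log\frac n{2\pi}+\log C_J+o(1),\qquad C_J=\int_\Theta|J(\theta)|^{1/2}d\theta,\tag{1}$$
where $J$ is the Fisher information and logarithms are natural. To compare two-part codes with (1), put
$$\overline R_{n,\alpha}(\gamma)=\alpha\Big(\frac K2\log\frac n{2\pi\alpha}+\log C_J+\gamma\Big).$$
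Grünwald [4] analyzed a rectangular quantization for exponential families, building on Barron [1]. Miyamoto, Barron and Takeuchi [10, Theorem 3] extended his bound to non-exponential families by admitting densities outside $\mathcal M$. With the best grid width, their bound is
$$\overline R_{n,\alpha}\Big(\frac K2\log\frac{\pi e}2\Big)+o(1).\tag{2}$$
The excess in (2) grows linearly with the dimension.

We find the optimal regret in the same class of codes. For $\alpha=1$ and continuous data it is
$$\overline R_{n,1}(\gamma_K)+o(1),\qquad \gamma_K=\log\Big[\Gamma\Big(\frac K2+1\Big)\Big(\frac{2e}K\Big)^{K/2}\Big].\tag{3}$$

| $K$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| excess in (2) | 0.726 | 1.452 | 7.258 | 72.58 |
| $\gamma_K$ | 0.726 | 1 | 1.740 | 2.877 |

One could try to reach (3) by replacing the rectangles with an economical covering by Fisher ellipsoids. This gives a constant $\bar\gamma_K$, which we prove optimal for discrete data and for every $\alpha>1$. However, ellipsoids must overlap, and $\bar\gamma_K>\gamma_K$ for $K\ge2$.

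To remove the overlap, we *thin* the densities: we restrict them to small subsets of the sample space and renormalize. The subsets are chosen by a hypergraph matching theorem, so that almost no string is paid for twice. Since densities far from $\mathcal M$ thus turn out to be useful, our lower bounds have to allow completely arbitrary densities.

Several ideas are borrowed. Local exponential tilting for atypical strings is due to Takeuchi and Barron (see [16]) and was brought to two-part codes in [10]. We combine it with truncation and chaining, as used for likelihood ratios in [18], to dispense with the empirical Fisher information. The matching theorem is Kahn's version [6] of the method of Rödl [13]. Thinning has the same purpose as bits-back coding [5], but it stays within the class of two-part codes. The lower bounds use Le Cam's local asymptotic method [8]. Lattice quantization, and a term of size about $\frac12\log(\pi K)$, are known in minimum message length theory for the *expected* code length [17]. Worst-case variants of that criterion are discussed in [9].

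## II. Two-Part Codes and MDL Estimators

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. We call the data *continuous* if $\mu$ is atomless, and *discrete* if $\mu$ is counting measure on a countable set. Write $q(x^n)=\prod_tq(x_t)$. Let $\hat\theta$ be any maximum likelihood estimate in $\Theta$, and let $\hat p(x^n)=p_{\hat\theta}(x^n)$.

As in [10], a two-part code consists of countably many densities $q_j$ on $\mathcal X$ and lengths $L_j$ with $\sum_je^{-L_j}\le1$. Both may depend on $n$. For fixed $\alpha\ge1$, put $p_{\rm tp}(x^n)=\sup_jq_j(x^n)e^{-\alpha L_j}$. The MDL estimate $\ddot p$ is a maximizing $q_j$. The minimax regret of two-part codes is
$$R_{n,\alpha}=\inf_{(q_j,L_j)}\ \sup_{x^n\in\mathcal X^n}\log\frac{\hat p(x^n)}{p_{\rm tp}(x^n)}.$$
Let $\bar d_\lambda(p\|q)=-(1-\lambda)^{-1}\log\int p^\lambda q^{1-\lambda}d\mu$ be the Rényi divergence.

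**Theorem 1** (Barron and Cover [2] and later refinements, as stated in [10, Theorems 1 and 2]). *Let $\alpha>1$, $0<\lambda\le1-1/\alpha$ and $X^n\sim p^*$. Put $Z=n^{-1}\log(p^*(X^n)/p_{\rm tp}(X^n))$. Then $\mathrm E\,\bar d_\lambda(p^*\|\ddot p)\le\mathrm EZ$, and $\Pr\{\bar d_\lambda(p^*\|\ddot p)>Z+b\}\le e^{-nb/\alpha}$ for $b>0$.*

It is convenient to use unnormalized weights. A countable family $\mathcal F$ of pairs $(q_j,c_j)$, with *costs* $c_j>0$, *covers* a function $f\ge0$ on $\mathcal X^n$ if every $x^n$ satisfies $c_j^\alpha q_j(x^n)\ge f(x^n)$ for some $j$. Let $c(\mathcal F)=\sum_jc_j$, and let $W_\alpha(f)$ be the infimum of $c(\mathcal F)$ over all covers. Then
$$W_\alpha(\max\{f,g\})\le W_\alpha(f)+W_\alpha(g),\qquad \int f\le W_1(f),\qquad R_{n,\alpha}=\alpha\log W_\alpha(\hat p).\tag{4}$$
For the last identity, a cover gives a code with $L_j=\log(c(\mathcal F)/c_j)$. Conversely, a code with regret below $R$ gives a cover with $c_j=e^{R/\alpha-L_j}$.

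## III. The Minimax Regret of Two-Part Codes

Let $\Theta$ be compact and convex, with nonempty interior $\Theta^\circ$. Put $r_\theta=\sqrt{p_\theta}$ and $s_\theta=\nabla\log p_\theta$.

**Assumption 1.** For every $x$, $p_\theta(x)$ is positive and continuously differentiable on $\Theta$. The function $G(x)=\max_\theta|\nabla r_\theta(x)|$ satisfies $\int G^2d\mu<\infty$.

**Assumption 2.** $J(\theta)=4\int\nabla r_\theta\nabla r_\theta^Td\mu$ is positive definite on $\Theta$.

**Assumption 3.** Distinct parameters give distinct distributions.

By dominated convergence, $\theta\mapsto\nabla r_\theta$ is uniformly continuous into $L^2(\mu)$, $J$ is continuous, and $\mathrm E_\theta s_\theta=0$. Assumption 3 is used only for the lower bounds.

Let $\omega_K$ be the volume of the unit ball in $\mathbb R^K$. Give a ball of radius $\rho$ the price $e^{\rho^2/2}$, and define
$$v_K=\min_{\rho>0}\frac{e^{\rho^2/2}}{\omega_K\rho^K}=\frac{(e/K)^{K/2}}{\omega_K},\qquad w_K=\inf\frac{\sum_je^{\rho_j^2/2}}{\operatorname{vol}(Q)}.$$
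The infimum is over all cubes $Q$ and all finite coverings of $Q$ by closed balls, with radii $\rho_j$. Then $\gamma_K=\log((2\pi)^{K/2}v_K)$. We define $\bar\gamma_K=\log((2\pi)^{K/2}w_K)$.

Let $\vartheta_K$ be the least density of a covering of $\mathbb R^K$ by equal balls. It is known that $\vartheta_1=1$, that $\vartheta_K>1$ for $K\ge2$ [3], and that $\vartheta_K\le K\log K+K\log\log K+5K$ for $K\ge3$ [14].

**Lemma 1.** *We have $0<\gamma_K-\frac12\log(\pi K)<\frac1{6K}$ and $\gamma_K\le\bar\gamma_K\le\gamma_K+\log\vartheta_K$. For $K\ge2$,*
$$\gamma_K<\bar\gamma_K<\frac K2\log\frac{\pi e}2.$$

**Theorem 2.** *Under Assumptions 1–3, the following hold as $n\to\infty$.*

*(a) For continuous data, $R_{n,1}=\overline R_{n,1}(\gamma_K)+o(1)$.*

*(b) For discrete data, $R_{n,1}=\overline R_{n,1}(\bar\gamma_K)+o(1)$.*

*(c) For every sample space and every $\alpha>1$, $R_{n,\alpha}=\overline R_{n,\alpha}(\bar\gamma_K)+o(1)$.*

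*Remark.* The bound (2) is therefore optimal for $K=1$, and is strictly improved for every $K\ge2$ and $\alpha\ge1$. For continuous data and $K\ge2$, the optimal constant is discontinuous at $\alpha=1$. Section IV-D shows that the upper bounds also hold under the hypotheses of [10].

**Corollary 1.** *Let $\alpha>1$ and $0<\lambda\le1-1/\alpha$. There are MDL estimators such that, uniformly in $p^*\in\mathcal M$ and $b>0$,*
$$\mathrm E\,\bar d_\lambda(p^*\|\ddot p)\le\frac{\overline R_{n,\alpha}(\bar\gamma_K)+o(1)}n,\qquad 
\Pr\Big\{\bar d_\lambda(p^*\|\ddot p)>\frac{\overline R_{n,\alpha}(\bar\gamma_K)+o(1)}n+b\Big\}\le e^{-nb/\alpha}.$$

This is Theorem 1 applied to the codes of Part I in Section IV-C. For those codes the MDL estimate exists, because $\sup_jq_j(x)<\infty$ for each $x$ and the costs are summable.

Sections IV and V prove the upper and lower bounds in Theorem 2. The supporting statements not proved there, including Lemma 1, are proved in Section VI.

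## IV. Construction of the Codes

### A. Local Exponential Tilting

For $\theta\in\Theta$ and $\ell\ge1$, let
$$H=\{h:|h|\le\ell,\ \theta+h/\sqrt n\in\Theta\},\qquad \bar p_\theta(x^n)=\max_{h\in H}p_{\theta+h/\sqrt n}(x^n).$$
Call $x^n$ *$(\theta,\ell,\eta)$-regular* if
$$\Big|\log\frac{p_{\theta+h/\sqrt n}(x^n)}{p_\theta(x^n)}-\frac1{\sqrt n}\sum_th\cdot s_\theta(x_t)+\frac12h^TJ(\theta)h\Big|\le\eta\quad\text{for all }h\in H.$$
Irregular strings can be covered at negligible cost.

**Lemma 2.** *Fix $\alpha,\ell\ge1$ and $\eta\in(0,1)$. For all large $n$, uniformly in $\theta\in\Theta$,*
$$W_\alpha(\bar p_\theta\mathbb 1\{x^n\text{ is not }(\theta,\ell,\eta)\text{-regular}\})\le\eta,\qquad W_\alpha(\bar p_\theta)=O(1).$$

**Proposition 1.** *Fix $\alpha,\ell\ge1$ and $\eta>0$. For all large $n$ there is a set $\mathcal G_n\subset\mathcal X^n$ with $W_\alpha(\hat p\mathbb 1_{\mathcal G_n^c})\le\eta n^{K/2}$ and the following property. If $x^n\in\mathcal G_n$ and $|\theta-\hat\theta|\le\ell/\sqrt n$, then $\theta\in\Theta$ and*
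$$\log\frac{\hat p(x^n)}{p_\theta(x^n)}\le\frac n2(\theta-\hat\theta)^TJ(\hat\theta)(\theta-\hat\theta)+\eta.\tag{5}$$

### B. Thinned Densities

A fractional matching of a finite hypergraph is a nonnegative weighting of the edges such that the edges through any vertex have total weight at most 1. We use the following result.

**Theorem 3** (Kahn [6, Theorem 1.2]). *For every $l$ and $\epsilon>0$ there is $\sigma>0$ with the following property. Suppose that a hypergraph with edges of size at most $l$ has a fractional matching of total weight $w$, in which the edges through any two distinct vertices have total weight below $\sigma$. Then it has at least $(1-\epsilon)w$ pairwise disjoint edges.*

The next lemma is the key to (3). For continuous data, a $d$-fold cover can be turned into a single cover at $1/d$ of the cost.

**Lemma 3.** *Let $\mu$ be atomless and fix $n$. Let $q_1,\dots,q_N$ be positive densities, $c>0$, and $d$ a positive integer. Suppose that for every $x^n$, at least $d$ indices $j$ satisfy $cq_j(x^n)\ge f(x^n)$. Then $W_1(f)\le cN/d$.*

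*Proof.* Put $\bar q=N^{-1}\sum_jq_j$, $d\nu=\bar q\,d\mu$ and $g_j=q_j/\bar q\le N$. Then $\nu$ is an atomless probability measure, and $f(x^n)\le cN^n\bar q(x^n)$. Fix $\delta>0$.

For all large $m$, there is a partition of $\mathcal X$ into blocks $\mathcal X_1,\dots,\mathcal X_m$ of $\nu$-measure $1/m$ such that the numbers $g_{ja}=\sup_{\mathcal X_a}g_j$ satisfy
$$Z_j:=\frac1m\sum_ag_{ja}\le1+\delta\quad\text{for all }j.$$
Indeed, first partition $\mathcal X$ into finitely many sets on which every $g_j$ varies by at most $\delta/2$. Since $\nu$ is atomless, all but a bounded number of the blocks can be chosen inside these sets.

Consider strings with two letters in the same block. Their sequence of blocks takes at most $n^2m^{n-1}$ values. For each value, use $\bar q$ conditioned on the union of those blocks, with cost $cN^n(n/m)^n$. This covers $f$ on these strings at total cost $O(1/m)$. Fix $m>n$ so large that this cost is below $\delta$.

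Every other string occupies an $n$-element set $I$ of blocks. For such a string, $f(x^n)/\bar q(x^n)$ is at most the $d$-th largest of the $N$ numbers $c\prod_{a\in I}g_{ja}$. Hence there is a set $S_I$ of exactly $d$ indices such that
$$f(x^n)\le c\,\bar q(x^n)\prod_{a\in I}g_{ja}\quad\text{for all }j\in S_I\text{ and all strings occupying }I.\tag{6}$$

Let $k$ be a large multiple of $d$. Split each block $\mathcal X_a$ into pieces $\mathcal X_{a,1},\dots,\mathcal X_{a,k}$ of equal $\nu$-measure. For $y\in\{1,\dots,k\}^m$, define the thinned density
$$q_{j,y}(x)=\frac k{Z_j}\,\bar q(x)\sum_{a=1}^mg_{ja}\mathbb 1\{x\in\mathcal X_{a,y_a}\}.$$
It integrates to 1. Give it the cost $c'=c(1+\delta)^nk^{-n}$. A string occupying $I$ has a *pattern* $(I,z)$, where $z\in\{1,\dots,k\}^I$ records the pieces containing its letters. By (6), the pair $(q_{j,y},c')$ covers $f$ on every pattern $(I,y|_I)$ with $j\in S_I$.

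Form a hypergraph whose vertices are the patterns, together with auxiliary vertices $(j,i)$ for $j\le N$ and $i\le M:=k^n/d$. For each triple $(j,i,y)$, take the edge
$$\{(j,i)\}\cup\{(I,y|_I):j\in S_I\}$$
with weight $k^{-m}$. Weights of coinciding edges are added.

Every vertex has total weight exactly 1. For a pattern, this is the identity $dMk^{m-n}k^{-m}=1$. The total edge weight is $NM$. Two distinct patterns in a common edge fix at least $n+1$ coordinates of $y$, so their common weight is at most $1/k$. A pattern and an auxiliary vertex have common weight at most $k^{-n}$. Edge sizes are at most $\binom mn+1$, which does not depend on $k$.

Apply Theorem 3 with $\epsilon=\delta/\binom mn$. For large $k$ there are at least $(1-\epsilon)NM$ disjoint edges. Let $M_j$ of them have index $j$. The auxiliary vertices force $M_j\le M$. Put $l_j=\#\{I:j\in S_I\}$. The number of patterns is $\binom mnk^n=M\sum_jl_j$, so the number left uncovered is
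$$\sum_jl_j(M-M_j)\le\binom mn\epsilon NM=\delta NM.$$
Add one edge for each uncovered pattern. We have used at most $(1+\delta)NM$ thinned densities, so
$$W_1(f)\le(1+\delta)NMc'+\delta=(1+\delta)^{n+1}cN/d+\delta.$$
Let $\delta\to0$. ∎

### C. Regret Bounds

*Proof of the upper bounds in Theorem 2.* Fix $\eta\in(0,1)$. Use a fixed fine grid to divide $\Theta$ into convex sets $S$. Let $J_S$ be the value of $J$ at a point of $S$, and take the grid so fine that $(1+\eta)^{-1}J_S\le J(\theta)\le(1+\eta)J_S$ on $S$. For each $S$, introduce the coordinates
$$z=(n(1+\eta)J_S/\alpha)^{1/2}\theta.$$
The images $S'$ of the sets $S$ have total volume at most
$$V_n=(1+\eta)^K\alpha^{-K/2}C_Jn^{K/2}.$$
Enlarging each $S'$ by a fixed distance adds $o(n^{K/2})$ to this volume. If $\hat\theta\in S$ has image $\hat z$, the right side of (5) is at most $\alpha|z-\hat z|^2/2+\eta$. In both parts below, we apply Proposition 1 with $\ell$ large enough for the fixed radii involved.

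*Part I (any $\alpha\ge1$ and any sample space).* Take a covering of a cube with price at most $w_K+\eta$ per unit volume, and repeat it periodically. For each $S$, keep the balls that meet $S'$ and whose centers correspond to some $\theta\in\Theta$. For such a ball, of radius $\rho$, use the pair $(p_\theta,e^{\rho^2/2+\eta})$. By (5), these pairs cover $\hat p\mathbb 1_{\mathcal G_n}$. Hence
$$W_\alpha(\hat p)\le e^\eta(w_K+\eta)V_n+\eta n^{K/2}+o(n^{K/2}).$$
Since $\eta$ is arbitrary, (4) gives the upper bounds in (b) and (c).

*Part II ($\alpha=1$ and continuous data).* Choose $\sigma$ so small that every ball of radius $\sqrt K$ contains at least $d$ points of $\sigma\mathbb Z^K$, for an integer $d\ge(1-\eta)\omega_KK^{K/2}\sigma^{-K}$. For each $S$, list the lattice points within distance $\sqrt K$ of $S'$ that correspond to parameters in $\Theta$. This gives $N\le\sigma^{-K}(V_n+o(n^{K/2}))$ densities in $\mathcal M$.

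By (5), they satisfy the hypothesis of Lemma 3 with $f=\hat p\mathbb 1_{\mathcal G_n}$ and $c=e^{K/2+\eta}$. Therefore
$$W_1(\hat p)\le\frac{e^\eta}{1-\eta}v_KV_n+\eta n^{K/2}+o(n^{K/2}).$$
This gives the upper bound in (a). ∎

### D. Note on the Earlier Assumptions

Section IV-C uses only Proposition 1, positivity of the densities, and continuity and positive definiteness of $J$. Proposition 1 also holds under Assumptions 1–5 and 7–10 of [10] if attention is restricted, as in Theorem 3 there, to strings with $\hat\theta\in\Theta^\circ$. In the next two paragraphs, assumptions and lemmas are numbered as in [10].

Let $m$ be the largest absolute entry of $J^{-1/2}\hat JJ^{-1/2}-I$ at $\hat\theta$, where $\hat J$ is the empirical Fisher information. Let $\delta_n=(\log n/n)^{1/2}$. If $m\le\delta_n$, Taylor's theorem and Assumption 7 give (5) for the relevant $\theta\in\Theta$. Among these strings, those with $\hat\theta$ within $\ell/\sqrt n$ of $\partial\Theta$ are covered by $o(n^{K/2})$ net points, at bounded cost each. The others form $\mathcal G_n$.

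If $m>\delta_n$, Assumption 8 shows that moving to the nearest quantized point loses $O(1+m)$ in log likelihood. By Assumption 9 and Lemma 6, one of the $2K^2$ tilts at that point gains at least a constant times $n\delta_nm$. The net gain tends to infinity uniformly. These strings are therefore covered by $O(n^{K/2})$ densities, at cost $o(1)$ each.

Thus our upper bounds improve (2) under its original hypotheses as well.

## V. Lower Bounds for Arbitrary Densities

Fix a cube $Q=[-L/2,L/2]^K$. For $\theta\in\Theta^\circ$, put $\theta(h)=\theta+(nJ(\theta))^{-1/2}h$, and call $\{\theta(h):h\in Q\}$ the *cell* at $\theta$. For a family $\mathcal F$ of pairs $(q_j,c_j)$, let
$$D_j=\{x^n:c_j^\alpha q_j(x^n)\ge\hat p(x^n)\},\qquad u(\theta,\mathcal F)=\int_QP_{\theta(h)}\Big(X^n\notin\bigcup_jD_j\Big)dh.$$
The first lemma distributes a cover among the cells. The other two bound the cost of one cell.

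**Lemma 4.** *For every $\delta>0$ there are $L\ge2\sqrt\alpha$, $\epsilon>0$ and a compact set $\Theta_0\subset\Theta^\circ$ with the following property. For large $n$ there are $\theta_1,\dots,\theta_I\in\Theta_0$, with $IL^K\ge(1-\delta)C_Jn^{K/2}$, such that every cover $\mathcal F$ of $\hat p$ has disjoint subfamilies $\mathcal F_i$ satisfying*
$$\sum_iu(\theta_i,\mathcal F_i)\le\delta\big(c(\mathcal F)+IL^K\big).$$
*If $\alpha>1$, all costs in these subfamilies are at least $\epsilon$.*

**Lemma 5.** *Let $\alpha=1$. Fix $L$ and a compact set $\Theta_0\subset\Theta^\circ$. Uniformly in $\theta\in\Theta_0$ and $\mathcal F$,*
$$v_KL^K\le(1+o(1))c(\mathcal F)+v_Ku(\theta,\mathcal F)+o(1).$$

**Lemma 6.** *For every $\eta>0$ there is $C=C(K,\alpha,\eta)$ with the following property. Fix $L\ge2\sqrt\alpha$, $\epsilon>0$ and a compact set $\Theta_0\subset\Theta^\circ$. Uniformly in $\theta\in\Theta_0$ and in families $\mathcal F$ whose costs are all at least $\epsilon$,*
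$$\alpha^{-K/2}w_KL^K\le(1+\eta)c(\mathcal F)+Cu(\theta,\mathcal F)+o(1).$$
*For $\alpha=1$ and discrete data, the restriction on the costs can be dropped.*

*Proof of the lower bounds in Theorem 2.* Let $\kappa=v_K$ in case (a), and $\kappa=\alpha^{-K/2}w_K$ in cases (b) and (c). Fix $\eta>0$ and then $\delta>0$. Given a cover $\mathcal F$ of $\hat p$, apply Lemma 4 and sum Lemma 5 or Lemma 6 over the cells. This gives
$$\kappa IL^K\le(1+\eta)c(\mathcal F)+C\delta\big(c(\mathcal F)+IL^K\big)+o(I),$$
where $C$ does not depend on $\delta$. Let $n\to\infty$, then $\delta\to0$, and then $\eta\to0$. We obtain $\liminf n^{-K/2}W_\alpha(\hat p)\ge\kappa C_J$, and (4) completes the proof. ∎

## VI. Proofs of the Proposition and Lemmas

### A. The Constants

*Proof of Lemma 1.* The first claim is Stirling's formula. Comparing volumes gives $v_K\le w_K$. Using balls of radius $\sqrt K$ gives $w_K\le\vartheta_Kv_K$.

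Let $K\ge2$. Take the product of a hexagonal lattice of covering radius $\sqrt2$ with $(2\mathbb Z)^{K-2}$. It has covering radius $\sqrt K$ and covolume $3\sqrt3\,2^{K-2}>2^K$. Hence $w_K<2^{-K}e^{K/2}$, that is, $\bar\gamma_K<\frac K2\log\frac{\pi e}2$.

Suppose that $w_K=v_K$, and fix $\delta\in(0,1)$. The difference $e^{\rho^2/2}-v_K\omega_K\rho^K$ is nonnegative. It is at least a positive constant times $e^{\rho^2/2}$ when $|\rho-\sqrt K|>\delta$. In nearly optimal coverings, the balls with such radii therefore have arbitrarily small price per unit volume, and the density of all the balls is arbitrarily close to 1.

Replace each of these exceptional balls by $O(e^{\rho^2/2})$ balls of radius $\sqrt K+\delta$, and enlarge the other balls to this radius. This shows that $\vartheta_K\le((\sqrt K+\delta)/(\sqrt K-\delta))^K$. Letting $\delta\to0$ contradicts $\vartheta_K>1$. ∎

### B. Tilting

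*Proof of Lemma 2.* In this proof a subscript $h$ refers to the parameter $\theta+h/\sqrt n$. Also $J=J(\theta)$, and $\mathrm E$ is expectation under $p_0=p_\theta$. All estimates are uniform in $\theta$ and $h\in H$.

*Truncation.* Let $r_*(x)=\min_\theta r_\theta(x)>0$. By dominated convergence, we can choose $\epsilon_n\to0$ so slowly that $\epsilon_n^{-2}\int G^2\mathbb 1\{G>\epsilon_n\sqrt n\,r_*\}d\mu\to0$. Put
$$\mathcal T=\{x:G(x)>\epsilon_n\sqrt n\,r_0(x)\},\qquad g=\frac{4G^2}{n\epsilon_n^2}.$$
Since $|r_h-r_0|\le\ell G/\sqrt n$, we have $r_h/r_0=1+o(1)$ and $|s_h|=o(\sqrt n)$ uniformly off $\mathcal T$. On $\mathcal T$ we have $p_h\le g$ for large $n$. Moreover,
$$\int_{\mathcal T}g=o(1/n),\qquad \sqrt n\int_{\mathcal T}|s_h|p_h\le\frac4{\epsilon_n}\int_{\mathcal T}G^2=o(1).\tag{7}$$

Define the remainder
$$\rho_h=\mathbb 1_{\mathcal T^c}\Big(\log\frac{p_h}{p_0}-\frac{h\cdot s_0}{\sqrt n}+\frac{h^TJh}{2n}\Big),\qquad \nabla_h\rho_h=\mathbb 1_{\mathcal T^c}\Big(\frac{s_h-s_0}{\sqrt n}+\frac{Jh}n\Big).$$
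We claim that
$$\sup_x|\nabla_h\rho_h|=o(1),\qquad n\mathrm E|\nabla_h\rho_h|^2=o(1),\qquad n\mathrm E\nabla_h\rho_h=o(1).\tag{8}$$
The first estimate follows from the bound on $s_h$. The second follows from
$$\int_{\mathcal T^c}|s_h-s_0|^2p_0=4\int_{\mathcal T^c}\Big|\frac{r_0}{r_h}\nabla r_h-\nabla r_0\Big|^2=o(1).$$
For the third, use $\int s_hp_h=0$ and (7) to get
$$\sqrt n\int_{\mathcal T^c}(s_h-s_0)p_0=\sqrt n\int_{\mathcal T^c}s_h(p_0-p_h)+o(1)=-2\int_{\mathcal T^c}\nabla r_h\Big(1+\frac{r_0}{r_h}\Big)\sqrt n(r_h-r_0)+o(1).$$
The right side is $-Jh+o(1)$, because $\sqrt n(r_h-r_0)-h\cdot\nabla r_0\to0$ in $L^2(\mu)$.

*The tilts.* Let $H_0=\{0\}$. For $k\ge1$, let $H_k\subset H$ be an $\ell2^{-k}$-net with at most $(3\cdot2^k)^K$ points. A *link of level $k$* is a pair $(h,h')\in H_k\times H_{k-1}$ with $|h-h'|\le3\ell2^{-k}$.

Fix $\Lambda>3$. Let $v\in\{-\ell,\ell\}^K$, and let $D$ be either $0$ or $\pm2^k(\rho_h-\rho_{h'})$ for a link of level $k$. Let $q_{v,D}$ be the density proportional to
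$$\mathbb 1_{\mathcal T^c}\,p_0e^y+\mathbb 1_{\mathcal T}\,e^\Lambda g,\qquad y=\frac{v\cdot s_0}{\sqrt n}+\Lambda D.$$
Integrate (8) along the links and use (7). Uniformly in $v$ and $D$, we get $y=o(1)$ off $\mathcal T$, $n\mathrm E[y;\mathcal T^c]=o(1)$, and $n\mathrm E[y^2;\mathcal T^c]\le v^TJv+o(1)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the normalizing constant is at most $1+C_1/n$ for large $n$. Here $C_1$ does not depend on $\Lambda$.

Fix a string, and let $N$ be the number of its letters in $\mathcal T$. Put $R(h)=\sum_t\rho_h(x_t)$. Choose $v$ to maximize $v\cdot\sum_{x_t\notin\mathcal T}s_0(x_t)$. Comparing with $p_h(x^n)$ for each $h\in H$ gives
$$\log\frac{q_{v,D}(x^n)}{\bar p_\theta(x^n)}\ge-C_1+\Lambda N+\Lambda\sum_tD(x_t)-\max_H|R|.\tag{9}$$

*Chaining.* Let $Z$ be the maximum of $2^{k/2}|R(h)-R(h')|$ over the links of all levels. It exists because $R$ is Lipschitz. Since $R(0)=0$, approximating $h$ successively in the nets gives $\max_H|R|\le Z\sum_{k\ge1}2^{-k/2}\le3Z$. There are three cases.

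1. If $Z>\eta/3$, use a maximizing link with the favorable sign. If its level is $k$, then (9) is at least $-C_1+(\Lambda-3)2^{k/2}\eta/3$.
2. If $Z\le\eta/3$ and $N\ge1$, use $D=0$. Then (9) is at least $-C_1+\Lambda-\eta$.
3. If $Z\le\eta/3$ and $N=0$, the string is regular. With $D=0$, (9) is at least $-C_1-\eta$.

The first two cases are covered at total cost at most
$$2^Ke^{C_1/\alpha}\Big(e^{(\eta-\Lambda)/\alpha}+2\sum_{k\ge1}(9\cdot4^k)^Ke^{-(\Lambda-3)2^{k/2}\eta/(3\alpha)}\Big).$$
This is below $\eta$ for large $\Lambda$. The third case costs at most $2^Ke^{(C_1+\eta)/\alpha}$. ∎

*Proof of Proposition 1.* Take a maximal $n^{-1/2}$-separated subset of $\Theta$. It has $O(n^{K/2})$ points, and $o(n^{K/2})$ of them lie within $(\ell+1)/\sqrt n$ of $\partial\Theta$. For a given string, let $\theta_0$ be a point of this set nearest to $\hat\theta$, so that $\hat p(x^n)=\bar p_{\theta_0}(x^n)$.

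Put the string in $\mathcal G_n$ if $\theta_0$ is not one of the points near the boundary and the string is $(\theta_0,\ell+1,\eta')$-regular. By Lemma 2, the remaining strings cost $O(\eta'n^{K/2})+o(n^{K/2})$.

For $x^n\in\mathcal G_n$, regularity provides a vector $b$ such that
$$\Big|\log\frac{p_{\hat\theta+z/\sqrt n}(x^n)}{\hat p(x^n)}-b\cdot z+\frac12z^TJ(\theta_0)z\Big|\le2\eta'\qquad(|z|\le\ell).$$
The logarithm is nonpositive. Taking $z$ of length $\sqrt{\eta'}$ in the direction of $b$ shows that $|b|=O(\sqrt{\eta'})$. For small $\eta'$, (5) now follows from the uniform continuity of $J$. ∎

### C. Localization

*Proof of Lemma 4.* We first find a bounded vector-valued function $a$ on $\mathcal X$ such that
$$|\mathrm E_\theta a-\mathrm E_{\theta'}a|\ge|\theta-\theta'|\quad\text{on }\Theta\times\Theta.\tag{10}$$
Near a diagonal point $(\theta_0,\theta_0)$, a truncation of $s_{\theta_0}$ gives (10) up to a constant, because the derivative of its mean is close to $J(\theta_0)$. Near any other point of $\Theta\times\Theta$, an indicator function does so by Assumption 3. By compactness, finitely many such functions suffice. Stack them and rescale.

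Put $A=n^{-1/2}\sum_ta(x_t)$. By Hoeffding's inequality, there is $C_0$ such that for every density $q$,
$$P_q\{|A-\sqrt n\,\mathrm E_qa|\ge t\}\le\beta(t):=C_0e^{-t^2/C_0}.$$
Choose $M$ with $\beta(M)\le\delta$.

Suppose for now that the cells at $\theta_1,\dots,\theta_I$ are at mutual distances at least $b/\sqrt n$, where $b>2M$. Let $\pi$ be the measure $dh\,P_{\theta_i(h)}(dx^n)$ on triples $(i,h,x^n)$, restricted to $|A-\sqrt n\,\mathrm E_{\theta_i(h)}a|\le M$. The restriction removes mass at most $\delta IL^K$.

By (10), the pairs $(i,h)$ for which $\sqrt n\,\mathrm E_{\theta_i(h)}a$ lies in a given ball of radius $t$ have total $h$-volume at most $C_2t^K$. The constant $C_2$ does not depend on $n$, $L$ or $b$. Hence the $x^n$-marginal of $\pi$ has density at most $C_2M^K\hat p$. On $D_j$ this is at most $C_2M^Kc_j^\alpha q_j$.

At most one cell contains a parameter $\theta$ with $\sqrt n|\mathrm E_\theta a-\mathrm E_{q_j}a|<b/2$. Assign $j$ to that cell if it exists. The $\pi$-mass of $D_j$ over all other cells is at most
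$$C_2M^Kc_j^\alpha\,\beta(b/2-M).\tag{11}$$
If $\alpha=1$, choose $b$ so that (11) is at most $\delta c_j$.

If $\alpha>1$, we also use two bounds on the whole mass of $D_j$:
$$\pi(D_j)\le C_2M^Kc_j^\alpha,\qquad \pi(D_j)\le C_2(t+M)^K+C_2M^Kc_j^\alpha\beta(t).$$
The second comes from splitting according to whether $|A-\sqrt n\,\mathrm E_{q_j}a|\le t$. The first is $o(c_j)$ as $c_j\to0$. With $t^2=C_0\alpha\log c_j$, the second is $o(c_j)$ as $c_j\to\infty$. Choose $\epsilon$ so that $\pi(D_j)\le\delta c_j$ whenever $c_j\notin[\epsilon,1/\epsilon]$, and leave these $j$ unassigned. Then choose $b$ so that (11) is at most $\delta c_j$ for the other $j$.

Let $\mathcal F_i$ consist of the pairs assigned to cell $i$. Every string lies in some $D_j$, so $\sum_iu(\theta_i,\mathcal F_i)\le\delta IL^K+\delta c(\mathcal F)$.

It remains to place the cells. Fix a small $\delta'>0$. Take finitely many disjoint closed cubes $S\subset\Theta^\circ$ that carry all but a fraction $\delta'$ of $C_J$. Let $\Theta_0$ be their union, and let $J_S$ be the value of $J$ at the center of $S$. In the coordinates $(nJ_S)^{1/2}\theta$, take as centers the points of $(1+2\delta')L\mathbb Z^K$ lying in the image of $S$.

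If the cubes $S$ are small enough, depending only on $\delta'$, each cell lies in a concentric cube of side $(1+\delta')L$ in these coordinates. A large $L$ then gives the separation $b/\sqrt n$ for large $n$. A small $\delta'$ gives $IL^K\ge(1-\delta)C_Jn^{K/2}$. ∎

### D. The Cost of One Cell

We use the following consequence of the Lévy–Khintchine formula.

**Lemma 7.** *Suppose that sums of $n$ i.i.d. random vectors, whose law may depend on $n$, converge in law along a subsequence to $(S,U)$, where $U\sim N(0,I_K)$. Then $S=BU+S'$ for a constant matrix $B$ and some $S'$ independent of $U$.*

*Proof.* The limit is infinitely divisible [7, Chapter 15]. It is therefore the sum of a Gaussian vector and an independent jump part. Since $U$ is Gaussian, uniqueness of the Lévy measure shows that the jumps have no $U$-component. Regress the Gaussian part of $S$ on $U$. ∎

From now on, $p_h$ and $P_h$ refer to the parameter $\theta(h)$. Put $\xi=(nJ(\theta))^{-1/2}s_\theta$ and $U=\sum_t\xi(x_t)$, and let $\phi$ be the $N(0,I_K)$ density. The squared scores are uniformly integrable, because
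$$\mathrm E_\theta[|s_\theta|^2;|s_\theta|>t]\le4\int G^2\mathbb 1\{2G>tr_*\}d\mu.$$
Thus $U\Rightarrow N(0,I_K)$ under $P_0$, along any sequence of centers $\theta$.

Let $\mathcal A$ be the set of strings satisfying
$$\max_t|\xi(x_t)|\le\eta_n,\qquad\Big\|\sum_t\xi(x_t)\xi(x_t)^T-I_K\Big\|\le\eta_n,\qquad|U|\le1/\eta_n,$$
$$\Big|\log\frac{p_h(x^n)}{p_0(x^n)}-h\cdot U+\frac{|h|^2}2\Big|\le\eta_n\quad\text{for all }|h|\le1/\eta_n.$$
Let $\eta_n\ge n^{-1/4}$ tend to zero sufficiently slowly. Then uniform integrability, Lemma 2 and (4) give $P_0(\mathcal A)\to1$, uniformly on $\Theta_0$. Also $P_h(\mathcal A)\to1$ uniformly for $h\in Q$, by Fatou's lemma applied to $\mathrm E_0[e^{h\cdot U-|h|^2/2};\mathcal A]$. Taking $h=U$ shows that
$$\hat p\ge p_0\,e^{|U|^2/2-\eta_n}\quad\text{on }\mathcal A.\tag{12}$$

*Proof of Lemma 5.* Consider one pair $(q,c)$ and its set $D$. Put
$$\psi(t)=e^{-t}\mathbb 1\{t\ge0\},\qquad V=\log\frac{cq(x^n)}{p_0(x^n)}+\eta_n-\frac{|U|^2}2.$$
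On $\mathcal A$ we have $\int_Qp_h\,dh\le e^{\eta_n}p_0/\phi(U)$. On $D\cap\mathcal A$ we have $V\ge0$, by (12). Hence
$$\int_QP_h(D\cap\mathcal A)\,dh\le(2\pi)^{K/2}e^{2\eta_n}c\,\mathrm E_q[\psi(V);\mathcal A].$$
We will show that, for arbitrary sequences of $\theta$, $q$ and $c$,
$$\limsup\mathrm E_q[\psi(V);\mathcal A]\le e^{-\gamma_K}.\tag{13}$$
Summing over $\mathcal F$ then gives $L^K-u(\theta,\mathcal F)-o(1)\le(1+o(1))c(\mathcal F)/v_K$, which is the lemma. In proving (13) we pass to subsequences freely, and we may assume that $P_q(\mathcal A)$ is bounded away from zero.

*Step 1: the law of $U$ under $q$.* Condition the law of each letter on $|\xi|\le\eta_n$, keeping the function $V$ unchanged. This can only increase $P_q(\mathcal A)$ and the expectation in (13). We work with the conditioned law from here on.

Let $m_n=n\mathrm E|\xi|^2$. The sum $\sum_t|\xi(X_t)|^2$ has mean $m_n$ and variance at most $\eta_n^2m_n$, and it is bounded on $\mathcal A$. Chebyshev's inequality gives $m_n=O(1)$. The entries of $\sum_t\xi\xi^T$ then have vanishing variance, so $n\mathrm E\xi\xi^T\to I_K$. Likewise $U$ has bounded variance and $|U|\le n^{1/4}$ on $\mathcal A$, so $|n\mathrm E\xi|=O(n^{1/4})$. It follows that $n\operatorname{Cov}\xi\to I_K$.

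Center $\xi$, and absorb the resulting linear and constant terms into the log likelihood ratio. For the rest of this proof we may then write
$$V=S-|U|^2/2,\qquad S=\sum_tY_t,\qquad U=\sum_t\xi_t.$$
The pairs $(Y_t,\xi_t)$ are i.i.d., with $\mathrm E\xi_t=0$, $|\xi_t|\le2\eta_n$ and $n\operatorname{Cov}\xi_t\to I_K$. So $U\Rightarrow N(0,I_K)$. We bound $\mathrm E\psi(V)$ with no assumption on the real variables $Y_t$.

*Step 2: the case where $S$ spreads out.* Let $\operatorname{conc}(S)=\sup_tP\{t\le S\le t+1\}$. On $|U|\le M$ we have $\psi(V)\le e^{M^2/2}\psi(S)$, and $\mathrm E\psi(S)\le2\operatorname{conc}(S)$. Hence $\operatorname{conc}(S)\to0$ implies $\mathrm E\psi(V)\to0$.

Let $y$ be a median of $Y_1$, and put $\pi_n=P\{|Y_1-y|>1\}$. Then $1-\operatorname{conc}(Y_1)\ge\min\{\pi_n,1/2\}$. The Kolmogorov–Rogozin inequality [11, Chapter III] states that
$$\operatorname{conc}(S)\le C\big(n(1-\operatorname{conc}(Y_1))\big)^{-1/2}.$$
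This settles the case $n\pi_n\to\infty$.

*Step 3: the case $n\pi_n=O(1)$.* The number $k$ of indices with $|Y_t-y|>1$ is tight. Condition on these indices and on their pairs $(Y_t,\xi_t)$. Since $\psi\le1$, it suffices to treat a fixed $k$ and an arbitrary sequence of conditioned values.

The conditioned terms add a constant to $S$ and $o(1)$ to $U$. The other $n-k$ pairs are i.i.d., with $|Y_t-y|\le1$. We still have $U\Rightarrow N(0,I_K)$, because only an event of probability $O(1/n)$ has been removed from each letter.

If the conditional variance of $S$ tends to infinity, the central limit theorem gives $\operatorname{conc}(S)\to0$, and Step 2 applies. Otherwise $(S-\mathrm ES,U)$ converges along a subsequence. By Lemma 7, $V-\mathrm ES$ then converges in law to $T-|U-b|^2/2$, where $b$ is constant and $T$ is independent of $U$.

A noncentral $\chi_K^2$ variable is distributed as a central one plus an independent variable. So the limit has the form $T'-\chi_K^2/2$, with independent terms. Its distribution function is continuous, so the distribution functions converge uniformly. As $\psi$ has bounded variation, the expectations of its translates also converge uniformly. Therefore
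$$\limsup\mathrm E\psi(V)\le\sup_t\mathrm E\psi(t-\chi_K^2/2)=\sup_{t>0}\frac{e^{-t}t^{K/2}}{\Gamma(K/2+1)}=e^{-\gamma_K}.\qquad∎$$

*Proof of Lemma 6.*

*Step 1: incomplete coverings.* For every $\eta>0$ there is $C'$ such that, for every cube $Q'$ of side at least 1 and all finite families of balls $B_j$ with radii $\rho_j$,
$$w_K\operatorname{vol}(Q')\le(1+\eta)\sum_je^{\rho_j^2/2}+C'\operatorname{vol}\Big(Q'\setminus\bigcup_jB_j\Big).\tag{14}$$
To see this, choose $\sigma\in(0,1)$ so that any ball of radius $\rho+\sigma$ can be covered at price $(1+\eta)e^{\rho^2/2}$. For large $\rho$ use unit balls, and for bounded $\rho$ use the ball itself.

Among the points of $Q'$ outside the enlarged balls, take a maximal $\sigma$-separated set. The open balls of radius $\sigma/2$ around its points are disjoint and miss every $B_j$. Each has at least a fraction $2^{-K}$ of its volume in $Q'$. The balls of radius $\sigma$ around these points complete a covering of $Q'$, which proves (14).

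*Step 2: costs bounded below.* Let $p$ be any positive density and $\xi$ any function, both depending on $n$, such that $U=\sum_t\xi(X_t)\Rightarrow N(0,I_K)$ under $p$. For any sequence of families with costs at least $\epsilon$, put
$$\Delta=\mathrm E_p\Big[\frac1{\phi(U)};\ U\in Q,\ \ c_j^\alpha\frac{q_j(X^n)}{p(X^n)}<e^{|U|^2/2}\text{ for all }j\Big].$$
We claim that, for every fixed $L\ge\sqrt\alpha$,
$$\liminf\big((1+\eta)c(\mathcal F)+C'\Delta\big)\ge\alpha^{-K/2}w_KL^K.\tag{15}$$

We may assume that $c(\mathcal F)$ is bounded. Put $d_j^2=\int(\sqrt{q_j}-\sqrt p)^2d\mu$. Pass to a subsequence on which the lower limit is attained, the number of pairs is constant, each $c_j$ converges, and each $nd_j^2$ converges in $[0,\infty]$. If $nd_j^2\to\infty$, then
$$\mathrm E_p\sqrt{q_j(X^n)/p(X^n)}=(1-d_j^2/2)^n\to0.$$
Removing such a pair changes $\Delta$ by $o(1)$. So assume $nd_j^2\le C_3$ for all $j$.

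Fix $\tau\in(0,1/4)$, and replace $q_j$ by $q_j^+=\max\{q_j,\tau p\}$. This can only decrease $\Delta$. Since $P_p\{q_j<p/4\}\le4d_j^2$, we have $1\le\int q_j^+\le1+4\tau C_3/n$.

The function $z_j=\sqrt{q_j^+/p}-1$ satisfies $\mathrm Ez_j^2=O(1/n)$ and $\mathrm Ez_j=O(1/n)$. Also $|\log(1+z_j)-z_j|\le C_\tau z_j^2$. Hence the sums $S_j=2\sum_t\log(1+z_j(X_t))$ are tight. By Lemma 7, along a subsequence they converge jointly with $U$ to
$$S_j=b_j\cdot U-|b_j|^2/2+T_j,$$
where the vector $(T_j)$ is independent of $U$. Fatou's lemma gives $\mathrm Ee^{T_j}=\mathrm Ee^{S_j}\le e^{4\tau C_3}$.

In the limit, the $j$-th inequality in $\Delta$ says that $U$ lies outside a closed ball $B_j$. This ball has center $b_j$ and squared radius $2(\alpha\log c_j+T_j)$, and it is empty if that number is negative. The portmanteau theorem and independence give
$$\liminf\Delta\ge\mathrm E\operatorname{vol}\Big(Q\setminus\bigcup_jB_j\Big).$$
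After scaling by $\alpha^{-1/2}$, a nonempty $B_j$ has price $c_je^{T_j/\alpha}$. By Jensen's inequality, the mean of this quantity is at most $c_je^{4\tau C_3/\alpha}$. Take expectations in (14) and let $\tau\to0$. This proves (15).

*Step 3: discrete data and $\alpha=1$.* Take $p=p_\theta$ and $\xi=(nJ(\theta))^{-1/2}s_\theta$. We prove (15) for $L\ge2$ and arbitrary costs. Fix $\delta\in(0,1)$, and let $\delta'>0$ be sufficiently small in terms of $\delta$ and $L$.

For a large finite set $F\subset\mathcal X$, let $p^F$ and $q_j^F$ be the conditional densities on $F$. If $q_j(F)=0$, choose $q_j^F$ arbitrarily. Let $\tilde s$ be $s_\theta$ centered under $p^F$ and multiplied by the inverse square root of its covariance there. Let $n'$ be the number of letters in $F$, and put
$$U^F=(n')^{-1/2}\sum_{X_t\in F}\tilde s(X_t).$$
As $F\uparrow\mathcal X$, Assumption 1 gives $P_\theta(F)\to1$ and $\tilde s\mathbb 1_F\to J(\theta)^{-1/2}s_\theta$ in $L^2(p_\theta)$, uniformly in $\theta$. Both functions have mean zero. We can therefore fix $F$ so that $P_\theta(F)\ge3/4$ and $P\{|U-U^F|>\delta'\}\le\delta'$ for large $n$.

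Let $\omega$ record the positions and values of the letters outside $F$. Then
$$\frac{q_j(X^n)}{p(X^n)}=\Lambda_j(\omega)\,Z_j,\qquad Z_j=\prod_{X_t\in F}\frac{q_j^F(X_t)}{p^F(X_t)},\qquad\mathrm E\Lambda_j=1.$$
The quantity $\sup_j\log Z_j$ is at most Pearson's chi-square statistic on $F$, whose mean is at most $|F|-1$. So there is $\epsilon'>0$ with $P\{\sup_jZ_j>1/\epsilon'\}\le\delta'$.

Put $c_j'=(1+\delta)\Lambda_jc_j$. Conditionally on $\omega$, apply Step 2 to the $n'$ letters in $F$. Use the density $p^F$, the statistic $U^F$, the cube of side $L-\delta$, and the pairs $(q_j^F,c_j')$ with $c_j'\ge\epsilon'$. Write $\Delta'(\omega)$ for the corresponding value of $\Delta$. Step 2 allows arbitrary sequences, so its error is uniform over all $\omega$ with $n'\ge n/2$. Averaging over $\omega$ gives
$$(1+\eta)(1+\delta)c(\mathcal F)+C'\mathrm E\Delta'\ge w_K(L-\delta)^K-o(1).$$

Suppose that the event in $\Delta'$ occurs, that $|U-U^F|\le\delta'$, and that $\sup_jZ_j\le1/\epsilon'$. Then $U\in Q$. Moreover, for every $j$, including those with $c_j'<\epsilon'$,
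$$c_j'Z_j<e^{|U^F|^2/2}\le(1+\delta)e^{|U|^2/2}.$$
So the event in $\Delta$ occurs. Since $1/\phi$ is bounded on $Q$, we get $\mathrm E\Delta'\le(1+\delta)\Delta+\delta$. Letting $\delta\to0$ proves (15).

*Step 4: conclusion.* We may again assume that $c(\mathcal F)$ is bounded. Apply (15) to $p_0$ and the normalized score, with each $c_j$ replaced by $e^{\eta_n}c_j$. By (12), a string in $\mathcal A$ that belongs to the event in $\Delta$ lies outside every $D_j$. For such a string,
$$\int_Qp_h\,dh\ge e^{-\eta_n}\frac{p_0}{\phi(U)}\int_Q\phi(U-h)\,dh\ge\kappa_K\frac{p_0}{\phi(U)}.$$
Here $\kappa_K>0$ depends only on $K$, because $U\in Q$ and $L\ge1$. Hence $\Delta\le u(\theta,\mathcal F)/\kappa_K+o(1)$, and the lemma holds with $C=C'/\kappa_K$. ∎

## VII. Application to Mixture and Weibull Families

Let $q_0,\dots,q_K$ be linearly independent densities, and restrict $\mathcal X$ to the set where $\sum_iq_i>0$. For $0<\tau<1/(K+1)$, consider the mixture family
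$$p_\theta=\sum_{i=0}^K\theta_iq_i,\qquad\theta_0=1-\sum_{i=1}^K\theta_i,\qquad\theta_i\ge\tau\quad(0\le i\le K).$$
Linear independence gives Assumptions 2 and 3. Assumption 1 follows from
$$|\nabla r_\theta|^2=\sum_{i=1}^K\frac{(q_i-q_0)^2}{4p_\theta}\le\frac K{4\tau}\sum_{i=0}^Kq_i.$$
So Theorem 2 and Corollary 1 apply, and no separate code is needed for the faces of the simplex.

The results also reach families for which the construction of [10] is undefined. Take the Weibull family, with shape $\theta_1$ and scale $\theta_2$ in a compact rectangle of $(0,\infty)^2$. One entry of its empirical Fisher information is $\theta_1^{-2}(1+Y\log^2Y)$, where $Y=(X/\theta_2)^{\theta_1}$ is standard exponential. This entry has no finite positive exponential moment, so the corresponding tilts cannot be normalized.

However, for some $c>0$, $G^2(x)$ is $O(x^{c-1})$ at zero and $O(e^{-x^c})$ at infinity. Assumptions 1–3 therefore hold. Since $\gamma_2=1$,
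$$R_{n,1}=\log\frac n{2\pi}+\log C_J+1+o(1).$$

## VIII. Concluding Remarks

We have determined the minimax regret of two-part codes up to $o(1)$ for every $\alpha>1$, and for $\alpha=1$ with discrete or continuous data. In each case the excess constant is logarithmic in the dimension.

Some questions remain. If $\alpha=1$ and $\mu$ has both atoms and an atomless part, our proofs only place the constant between $\gamma_K$ and $\bar\gamma_K$. Unlike [10], we give no explicit rate for the $o(1)$ term. The thinned codes are very large and are not meant for estimation, and it would be of interest to know how small a code attaining (3) can be.
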